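# Byzantine-Robust and Communication-Efficient Distributed Learning with Linear Speedup at the Exact Error Floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider smooth non-convex stochastic optimization by $n$ workers that communicate through a biased compressor, when $f<n/2$ workers are Byzantine and the honest ones have heterogeneity $G^2$. Known guarantees stop at a constant multiple of the unavoidable error. Their leading complexity term also does not decrease with $n$ when $f/n$ is constant. We remove both losses with one method. It drives the expected squared gradient norm below $\frac{f}{n-2f}G^2+\varepsilon^2$ in $O\big(\frac{L\Delta\sigma^2}{(n-2f)\varepsilon^4}\big)+\tilde O(\varepsilon^{-2})$ rounds, each using at most one sample and one compressed message per worker. A lower bound for zero-respecting methods shows that this floor is exact. It also shows that, for $f/n$ bounded away from $1/2$, the optimal excess over the floor after $T$ rounds is $\Theta(\sqrt{L\Delta\sigma^2/(nT)})$ for large $T$. The proof rests on a rigidity property: an attack that comes close to the floor reveals $n-2f$ honest workers.

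**Index Terms:** Byzantine robustness, communication compression, linear speedup, minimax error.

## I. Introduction

Training on many machines is attractive because averaging their stochastic gradients reduces noise. Two obstacles threaten this benefit. Messages must be compressed, and some machines may send arbitrary vectors. If the honest machines hold different data, an attack also leaves an error that no amount of training removes, which we call the *error floor*.

Liu, Li, Yi and Johansson [1] handle both obstacles with Byz-EF21-SGDM. For an aggregation rule with robustness coefficient $\kappa$, their main theorem gives the floor $18\kappa G^2$ and a leading complexity proportional to $(\frac1{n-f}+\kappa)\sigma^2\varepsilon^{-4}$. Every rule satisfies [3], [7]
$$\kappa\ \ge\ \kappa_\star:=\frac{f}{n-2f}.$$
A constant fraction of attackers therefore cancels the speedup in this bound. We show that the smallest possible floor can be approached with the full speedup.

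### A. Related Works

*1) Byzantine-robust distributed learning:* The floor is known up to constant factors [3], [4], [6], [8]. Shi et al. [5] show that the term $\kappa\sigma^2\varepsilon^{-4}$ is necessary if the server sees messages only through a worst-case robust aggregator. Our server inspects individual histories, so it lies outside that class.

Allen-Zhu et al. [12] use histories to discard workers under homogeneous data. Testing the top eigenvalue of a covariance matrix comes from robust statistics [9]; see [10] for its use in aggregation and [11] for contamination near $1/2$. The estimation problem closest to ours is the online robust mean estimation of Kane et al. [13], where each input is revealed block by block. Their guarantees lose constant or logarithmic factors, which in our setting would multiply the floor.

*2) Byzantine-robust learning under compression:* Unbiased compressors are treated in [14], contractive compressors with full gradients in [15], and strongly convex problems in [16]. The successor of [1] is Byz-DM21 [2], which improves a lower-order term and has floor $32\kappa G^2$. Its variance-reduced version has $\varepsilon^{-3}$ complexity, but it requires every sample loss to be smooth, which we do not assume.

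### B. Main Contributions

*1) Linear speedup at the exact floor:* Theorem 1 has floor $\kappa_\star G^2$ and no $\kappa\sigma^2\varepsilon^{-4}$ term. The $\varepsilon^{-3}$ and $\varepsilon^{-8/3}$ terms of [1] also disappear. The local losses need not be smooth, and heterogeneity need only be bounded in operator norm.

*2) A matching lower bound:* Theorem 2 shows that the floor and the optimization error add. Together, the two theorems determine the limit of the minimax error and the order of the next term.

*3) Two tools:* Lemma 4 gives an online estimator whose loss against the sharp constant is paid only once over the run. Lemma 3 shows that either the estimation problem is strictly easier than the worst case, or $n-2f$ workers are certified honest.

Section II sets up the problem, Section III gives the method and its guarantees, and Section IV concludes. The paper is theoretical, and the proofs are in the appendices.

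**Table I.** Floor for $\mathbb E\|\nabla\mathcal L_{\mathcal H}\|^2$, and the leading number of rounds to come within $\varepsilon^2$ of it. Smoothness constants and the initial gap are omitted.

| Method | Compressor | Leading complexity | Floor |
|---|---|---|---|
| Shi et al. [5] | none | $(\frac1{n-f}+\kappa)\frac{\sigma^2}{\varepsilon^4}$ | $O(\kappa G^2)$ |
| Byz-EF21-SGDM [1] | contractive | $(\frac1{n-f}+\kappa)\frac{\sigma^2}{\varepsilon^4}$ | $18\kappa G^2$ |
| Byz-DM21 [2] | contractive | $(1+\kappa)^{3/2}\frac{\sigma^2}{\varepsilon^4}$ | $32\kappa G^2$ |
| **Theorem 1** | contractive | $\frac{\sigma^2}{(n-2f)\varepsilon^4}$ | $\kappa_\star G^2$ |
| **Theorem 2** (lower bound) | contractive | $\frac{\sigma^2}{n\varepsilon^4}$ | $\kappa_\star G^2$ |

## II. Problem Statement and Preliminaries

Let $1\le f<n/2$ and $h=n-f$. An unknown set $\mathcal H\subset[n]$ of $h$ workers is honest, and worker $i\in\mathcal H$ has a differentiable loss $\mathcal L_i:\mathbb R^d\to\mathbb R$. The server seeks an approximate stationary point of
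$$\mathcal L_{\mathcal H}=\frac1h\sum_{i\in\mathcal H}\mathcal L_i .$$
The other workers collude, observe everything that has happened so far, and send arbitrary vectors.

In one *round*, the server may broadcast a model. Each worker then draws at most one stochastic gradient at the latest model and sends at most one compressed vector. These are the resources of one iteration of [1].

*a) Means and covariances:* For a matrix $X$ with rows $X_1,\dots,X_n$ and a set $S\subseteq[n]$, write
$$\mu_S(X)=\frac1{|S|}\sum_{i\in S}X_i,\qquad \operatorname{Cov}_S(X)=\frac1{|S|}\sum_{i\in S}(X_i-\mu_S)(X_i-\mu_S)^\top .$$
A rule $F$ has robustness coefficient $\kappa$ if $\|F(X)-\mu_S(X)\|^2\le\kappa\operatorname{tr}\operatorname{Cov}_S(X)$ whenever $|S|=h$. For matrices, $\|\cdot\|$ denotes the operator norm. We often use
$$\frac{1+\kappa_\star}{h}=\frac1{n-2f}=\frac{\kappa_\star}{f}.$$

*b) Communication compression:*

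**Definition 1 (Contractive compressor).** A possibly random map $\mathcal C$ is $\alpha$-contractive, where $\alpha\in(0,1]$, if each call satisfies $\mathbb E\|\mathcal C(z)-z\|^2\le(1-\alpha)\|z\|^2$ conditionally on its input and the past. Calls by different workers may be correlated.

*c) Why the two goals are hard to combine:* The inequality defining $\kappa$ treats noise as additional heterogeneity, which produces the term $\kappa\sigma^2\varepsilon^{-4}$. The two can be told apart by concatenating messages over time, because independent noise then spreads over many eigenvalues. However, the server must act before it sees the whole concatenation. Moreover, an estimation error $e$ added to the unavoidable bias can raise the squared error by $2\sqrt{\kappa_\star}Ge$, which is much larger than $e^2$ when $e$ is small.

## III. Learning with Linear Speedup at the Exact Floor

### A. Algorithm description

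The method takes $K=NM$ steps, grouped into $N$ windows of $M$ steps. With $L,\Delta,G,\sigma$ as in Assumptions 1–3 below and $c=10^{-5}$, set
$$\rho^2=\kappa_\star G^2+\varepsilon^2,\qquad \theta=\frac{f}{100h^2},\qquad \eta=\max\Big\{\theta,\frac{\varepsilon^2}{\rho^2}\Big\},$$
$$N=\Big\lceil\frac{\rho^2}{\varepsilon^2}\Big\rceil,\quad M=\Big\lceil\frac{L\Delta}{\rho^2}\Big\rceil,\quad P=nK,\quad k=\lceil100\ln P\rceil,\quad \Lambda=\Big(1+\frac\eta2\Big)\frac{M\rho^2}{\kappa_\star},$$
$$s^2=c\min\Big\{(n-2f)\varepsilon^2,\ \frac{\eta^2M\rho^2}{\kappa_\star k^3}\Big\},\qquad B=\max\{1,\lceil\sigma^2/s^2\rceil\},$$
$$\zeta_1=\frac{\eta\rho}{16\sqrt{1+\kappa_\star}},\qquad \zeta_2=\frac{\varepsilon^2}{16\rho\sqrt{1+\kappa_\star}},\qquad \tau_j=\max\Big\{\frac{s^2}{\zeta_j},\,12s\sqrt k\Big\}.$$

At step $t$ the server receives a matrix $X^{(t)}\in\mathbb R^{n\times d}$ with one row per worker, and it computes a direction $g^{(t)}$. Let $t_0=M\lfloor(t-1)/M\rfloor$, and let $X^{[t]}=[X^{(t_0+1)}\cdots X^{(t)}]$ be the current window so far.

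For a distribution $\pi$ on $h$-subsets of $[n]$, put $w_i=\Pr_{S\sim\pi}(i\in S)/h$ and define
$$\Phi^{(t)}(\pi)=\sum_{u\le t_0}\mathbb E_{S\sim\pi}\|\mu_S(X^{(u)})-g^{(u)}\|^2+\sum_{t_0<u<t}\|X^{(u)\top}w-g^{(u)}\|^2-2(1+\kappa_\star)\Lambda\sum_iw_i\ln(nw_i).$$

> **Algorithm 1: Filter-or-Trust**
>
> Start at $x^{(1)}$ in phase $j=1$. Let $\mathcal S^{(0)}$ contain all $h$-subsets of $[n]$. For $t=1,\dots,K$:
>
> 1. The server broadcasts $x^{(t)}$ and $j$.
> 2. Each worker computes $k$ independent means of $\lceil B/k\rceil$ stochastic gradients. Its *center* is the mean around which the smallest ball contains more than half of these means. It projects the mean of $B$ fresh stochastic gradients onto the ball of radius $\tau_j$ about the center, obtaining $y_i$.
> 3. Starting from $g_i=0$, the worker repeats the following $\lceil k/\alpha\rceil$ times: send $\mathcal C(y_i-g_i)$ and add it to $g_i$. The sum of these messages is row $i$ of $X^{(t)}$.
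> 4. If $j=1$, set $\mathcal S^{(t)}=\{S\in\mathcal S^{(t-1)}:\operatorname{Cov}_S(X^{[t]})\preceq\Lambda I\}$. Let $\pi^{(t)}$ maximize $\Phi^{(t)}$ over distributions on $\mathcal S^{(t)}$, and set $g^{(t)}=\mathbb E_{S\sim\pi^{(t)}}\mu_S(X^{(t)})$. If $\mathcal S^{(t)}$ is empty, set $g^{(t)}=0$.
> 5. If $j=2$, set $g^{(t)}=\mu_{\mathcal A}(X^{(t)})$.
> 6. Set $x^{(t+1)}=x^{(t)}-g^{(t)}/(2L)$ if $\|g^{(t)}\|\le P^4\varepsilon$. Otherwise set $x^{(t+1)}=x^{(t)}$.
> 7. Suppose $j=1$, $M$ divides $t$, $\mathcal S^{(t)}$ is nonempty, and its members have at least $n-2f$ workers in common. Then let $\mathcal A$ consist of $n-2f$ such workers and set $j=2$.
>
> Output $\hat x$, chosen uniformly from $x^{(1)},\dots,x^{(K)}$.

Three ingredients are borrowed. The center is the median-of-means selector studied in [18]. Line 3 is the repeated compression of [17]. Entropic regularization is standard in online learning [19].

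### B. Rate of convergence

**Assumption 1 (Smoothness).** $\mathcal L_{\mathcal H}$ is $L$-smooth, and $\mathcal L_{\mathcal H}(x^{(1)})-\inf\mathcal L_{\mathcal H}\le\Delta$.

**Assumption 2 (Directional heterogeneity).** For all $x$ and all unit vectors $u$,
$$\frac1h\sum_{i\in\mathcal H}\langle u,\nabla\mathcal L_i(x)-\nabla\mathcal L_{\mathcal H}(x)\rangle^2\le G^2 .$$

**Assumption 3 (Bounded variance).** Each honest stochastic gradient uses fresh independent randomness, has mean $\nabla\mathcal L_i(x)$, and has mean squared error at most $\sigma^2$.

These conditions hold in the setting of [1] with the same constants. If $\rho^2>2L\Delta$, the initial point already satisfies $\|\nabla\mathcal L_{\mathcal H}(x^{(1)})\|^2\le\rho^2$, so we exclude that case.

**Theorem 1.** *Let Assumptions 1–3 hold, and let $\varepsilon>0$ satisfy $\kappa_\star G^2+\varepsilon^2\le2L\Delta$. For every $\alpha$-contractive compressor and every attack, Algorithm 1 satisfies*
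$$\mathbb E\|\nabla\mathcal L_{\mathcal H}(\hat x)\|^2\le\frac{f}{n-2f}\,G^2+13\varepsilon^2 .$$
*It uses*
$$T=O\left(\frac{L\Delta\sigma^2}{(n-2f)\,\varepsilon^4}+\frac{kL\Delta}{\alpha\varepsilon^2}+\frac{k^3\kappa_\star\sigma^2}{\varepsilon^2}\min\Big\{1+\frac{\kappa_\star G^2}{\varepsilon^2},\ \frac{n^2}{f}\Big\}^2\right)\tag{1}$$
*rounds, where $k=O(\log(nL\Delta/\varepsilon^2))$ and the hidden constants are absolute.*

For the lower bound, call a method *zero-respecting* if it starts at $0$ and obeys two rules:

- The server's models and output use only coordinates that were nonzero in some received message.
- A worker's compressor inputs use only coordinates that were nonzero in a model or stochastic gradient it has seen.

Algorithm 1 has this property whenever the compressor does not enlarge supports.

**Theorem 2.** *Let $\kappa_\star G^2\le L\Delta$. There are an absolute constant $c'>0$ and an $\alpha$-contractive compressor, which does not enlarge supports, with the following property. For every zero-respecting $T$-round method, some instance satisfying Assumptions 1–3 and some attack give*
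$$\mathbb E\|\nabla\mathcal L_{\mathcal H}(\hat x)\|^2\ge\frac{f}{n-2f}\,G^2+c'\min\Big\{L\Delta,\ \frac{L\Delta}{\alpha T}+\sqrt{\frac{L\Delta\sigma^2}{nT}}\Big\}.$$

**Corollary 1.** *Fix the problem parameters with $\sigma>0$, $\kappa_\star G^2\le L\Delta$ and $f\le0.49n$. For all sufficiently large $T$, the minimax error of zero-respecting methods, over instances and $\alpha$-contractive compressors that do not enlarge supports, is*
$$\frac{f}{n-2f}\,G^2+\Theta\Big(\sqrt{\frac{L\Delta\sigma^2}{nT}}\Big),$$
*with absolute constants.*

Indeed, take $\varepsilon^2$ to be a large constant times $\sqrt{L\Delta\sigma^2/(nT)}$. The first term of (1) then contributes at most $T/2$ rounds, and the others contribute $o(T)$.

**Remark 1 (Comparison with [1]).** At accuracies of at least $18\kappa G^2$, which are those covered by [1], we may take $\varepsilon^2\ge\kappa_\star G^2$. The minimum in (1) is then at most $2$, and (1) is never worse than the complexity in [1] by more than logarithmic factors. For $f/n$ a constant below $1/2$, the $\varepsilon^{-4}$ term improves by a factor of order $n$. Accuracies between $\kappa_\star G^2$ and $18\kappa G^2$ are not covered by [1].

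**Remark 2 (Costs).** Algorithm 1 needs to know $G$. It holds the model fixed for several rounds, so it is not batch-free in the sense of [1], although (1) counts every sample. Line 4 is a concave maximization in up to $\binom nf$ variables. Appendix A-C gives a convex program of polynomial size for which Theorem 1 holds with the minimum replaced by its first entry. That version has the same complexity, up to constants, whenever $\varepsilon^2$ is at least a fixed fraction of the floor.

## IV. Conclusion

Under biased compression and bounded variance, the exact floor $fG^2/(n-2f)$ can be approached at the attack-free statistical rate when $f/n$ is bounded away from $1/2$. We do not claim that the last term of (1) or the logarithms are optimal. It also remains open whether Corollary 1 can be attained with polynomial server computation.

## Appendix A: Proof of Theorem 1

### A. Key lemmas

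**Lemma 1 (Descent).** *Let $v=\nabla\mathcal L_{\mathcal H}(x)$ and $x^+=x-(v+e+\nu)/(2L)$. Then*
$$\|v\|^2\le4L\big(\mathcal L_{\mathcal H}(x)-\mathcal L_{\mathcal H}(x^+)\big)+\|e\|^2+\|\nu\|^2-2\langle v,\nu\rangle .$$

*Proof.* Smoothness gives
$$4L\big(\mathcal L_{\mathcal H}(x^+)-\mathcal L_{\mathcal H}(x)\big)\le-2\langle v,v+e+\nu\rangle+\|v+e\|^2+\|\nu\|^2 .$$
Now use $\|v+e\|^2-2\langle v,v+e\rangle=\|e\|^2-\|v\|^2$. ∎

In Lemmas 2 and 3, $X$ is any matrix with $n$ rows, and $\mathcal S$ is a nonempty family of $h$-subsets, each satisfying $\operatorname{Cov}_S(X)\preceq\Lambda I$. Let $\pi$ be a distribution on $\mathcal S$ with weights $w$, and let $V$ be the covariance matrix of $\mu_S(X)$ under $S\sim\pi$.

**Lemma 2 (Spread of candidate means).** *We have*
$$\operatorname{tr}V\le\frac fh(\Lambda+\|V\|),\qquad\text{and hence}\qquad\operatorname{tr}V\le\kappa_\star\Lambda.\tag{2}$$
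*If $\sum_iu_i=0$ and $u_i=0$ whenever $w_i=0$, then*
$$\|X^\top u\|^2\le(1+\kappa_\star)\Lambda\sum_{w_i>0}u_i^2/w_i.\tag{3}$$

*Proof.* Discard the indices with $w_i=0$. Put $W=\mathbb E[\mathbf 1_S\mathbf 1_S^\top]/h^2$ and $D=\operatorname{diag}(w)$. Then
$$\mathbf 1^\top w=1,\quad W\succeq ww^\top,\quad W\mathbf 1=w,\quad W_{ii}=w_i/h,\quad X^\top(D-W)X\preceq\Lambda I.\tag{4}$$
The last relation holds because $X^\top(D-W)X=\mathbb E\operatorname{Cov}_S(X)$.

Let $Z=D^{1/2}(X-\mathbf 1w^\top X)$ and $C=D^{-1/2}(W-ww^\top)D^{-1/2}\succeq0$. By (4),
$$V=Z^\top CZ,\qquad \operatorname{tr}C=\sum_i\Big(\frac1h-w_i\Big)\le\frac fh,\qquad Z^\top Z=X^\top(D-W)X+V .$$
Thus $\|Z\|^2\le\Lambda+\|V\|$ and $\operatorname{tr}V\le\frac fh\|Z\|^2$. Since $\|V\|\le\operatorname{tr}V$, we obtain (2) and $\|Z\|^2\le(1+\kappa_\star)\Lambda$. Finally, $X^\top u=Z^\top D^{-1/2}u$, which gives (3). ∎

**Lemma 3 (Rigidity).** *If $|\bigcap_{S\in\mathcal S}S|<n-2f$, then $\operatorname{tr}V\le(1-\theta)\kappa_\star\Lambda$.*

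*Proof.* Let $\theta_1=1/(100h)$, so that $\theta=\theta_1f/h$. By (2), it suffices to prove $\|V\|\le(1-\theta_1)\kappa_\star\Lambda$. Suppose this fails.

Project the rows of $X$ onto a top unit eigenvector of $V$, obtaining numbers $y_i$. Rescale so that $h\Lambda=f(1-f/h)$, which means $\kappa_\star\Lambda=f^2/h^2$. A standard deviation is at most half the range. Hence some $S_1,S_2\in\mathcal S$ satisfy
$$\mu_{S_1}(y)-\mu_{S_2}(y)>\frac{2f}h\sqrt{1-\theta_1}.\tag{5}$$

*Step 1: the data form three tight groups.* Let $A=S_1\cap S_2$, $B_l=S_l\setminus A$, and $f'=|B_1|=|B_2|\le f$. Translate so that $\mu_A(y)=0$, and write $\mu_{B_1}(y)=a_1$ and $\mu_{B_2}(y)=-a_2$. On these groups write $y=y^0+\delta$, where $y^0$ is the group mean. For $l=1,2$,
$$h\operatorname{Cov}_{S_l}(y)=\sum_{i\in S_l}\delta_i^2+f'\Big(1-\frac{f'}h\Big)a_l^2\le f\Big(1-\frac fh\Big).\tag{6}$$
Therefore
$$\mu_{S_l}(y)^2=\Big(\frac{f'a_l}h\Big)^2\le\frac{f'}{h-f'}\Lambda\le\frac{f'}f\cdot\frac{f^2}{h^2}.$$
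Since $\theta_1<1/f$, inequality (5) forces $f'=f$. Thus $|A|=n-2f$, and $A,B_1,B_2$ partition $[n]$.

Now (6) gives $|a_l|\le1$, while (5) gives $a_1+a_2\ge2-2\theta_1$. Using (6) once more,
$$1-2\theta_1\le a_l\le1,\qquad \|\delta\|^2\le8\theta_1f .$$

*Step 2: every candidate contains $A$.* Suppose $S\in\mathcal S$ omits $m\ge1$ elements of $A$. Put $p_l=|S\cap B_l|$, so that $p_1+p_2=f+m$. By symmetry assume $p_1\ge p_2$, and let $r=fp_2/h$.

The pairwise distances in $y^0$ are at least $1-2\theta_1$ times those of the configuration with values $0,1,-1$ on $A,B_1,B_2$. Also $(p_1-p_2)^2\le(f-p_2)^2\le f^2-fp_2$. Hence
$$h\operatorname{Cov}_S(y^0)\ge(1-4\theta_1)\Big(f+m-\frac{(p_1-p_2)^2}h\Big)\ge(1-4\theta_1)(h\Lambda+1+r).$$

Next consider $\sum_{i\in S}(y_i^0-\mu_S(y^0))\delta_i$. Its coefficients are constant on each group and have magnitude at most $2$. Because $\delta$ sums to zero on each group, the sums over $S\cap A$ and $S\cap B_1$ can be replaced, up to sign, by sums over $A\setminus S$ and $B_1\setminus S$. This leaves $m+(f-p_1)+p_2=2p_2$ terms. Therefore
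$$h\operatorname{Cov}_S(y)-h\operatorname{Cov}_S(y^0)\ge-4\sqrt{2p_2}\,\|\delta\|\ge-16\sqrt{\theta_1hr}\ge-0.8(1+r).$$
Since $4\theta_1h\Lambda\le4\theta_1f$ and $4\theta_1(f+1)\le0.04$, we conclude that
$$h\operatorname{Cov}_S(y)\ge h\Lambda+0.16(1+r).$$
This contradicts $S\in\mathcal S$. So every member of $\mathcal S$ contains $A$, contrary to the hypothesis. ∎

**Lemma 4 (Accumulated aggregation error).** *Suppose step $t$ lies in window $J$ and in phase 1. For arbitrary received matrices and every $S\in\mathcal S^{(t)}$,*
$$\sum_{u\le t}\|g^{(u)}-\mu_S(X^{(u)})\|^2\le\big((J-1)(1-\theta)+2\big)\kappa_\star\Lambda .$$

*Proof.* Define
$$F^{(t)}(\pi)=\Phi^{(t)}(\pi)+\|X^{(t)\top}w-g^{(t)}\|^2,\qquad \phi_t=\Phi^{(t)}(\pi^{(t)})=F^{(t)}(\pi^{(t)}).$$

Take a segment of distributions on $\mathcal S^{(t)}$, along which $w$ moves in direction $u$. At interior points, $u$ is supported on the support of $w$. The second derivative of $F^{(t)}$ there is
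$$2\|X^{[t]\top}u\|^2-2(1+\kappa_\star)\Lambda\sum_{w_i>0}u_i^2/w_i,$$
which is nonpositive by (3). Since $F^{(t)}$ is continuous, it is concave.

For any $\pi$ on $\mathcal S^{(t)}$, let $\pi_\lambda=(1-\lambda)\pi^{(t)}+\lambda\pi$. Optimality of $\pi^{(t)}$ and the definition of $g^{(t)}$ give
$$\phi_t\ge\Phi^{(t)}(\pi_\lambda)=F^{(t)}(\pi_\lambda)-O(\lambda^2)\ge(1-\lambda)\phi_t+\lambda F^{(t)}(\pi)-O(\lambda^2).$$
Subtracting $\phi_t$, dividing by $\lambda$ and letting $\lambda\downarrow0$ yields
$$F^{(t)}(\pi)\le\phi_t.\tag{7}$$
The same argument applies at all earlier steps.

We have $\phi_1\le0$ because $\sum_iw_i\ln(nw_i)\ge0$. The families $\mathcal S^{(u)}$ are nested, so (7) controls the growth of $\phi_u$:

- Within a window, $\Phi^{(u+1)}=F^{(u)}$, and hence $\phi_{u+1}\le\phi_u$.
- If $u$ ends a window, the bias–variance decomposition gives $\Phi^{(u+1)}=F^{(u)}+\operatorname{tr}V$, with $V$ formed from $X^{[u]}$. Phase 1 continued, so Lemma 3 gives $\phi_{u+1}\le\phi_u+(1-\theta)\kappa_\star\Lambda$.

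Thus $\phi_t\le(J-1)(1-\theta)\kappa_\star\Lambda$. Apply (7) to the point mass at $S$. Its entropy penalty is $2(1+\kappa_\star)\Lambda\ln(n/h)\le2\kappa_\star\Lambda$, which proves the claim. ∎

For the probabilistic part, write $\nabla_t=\nabla\mathcal L_{\mathcal H}(x^{(t)})$ and decompose each honest row as
$$X_i^{(t)}=\nabla_t+H_i^{(t)}+\xi_i^{(t)}+z_i^{(t)} .$$
The terms are defined as follows:

- $H_i^{(t)}=\nabla\mathcal L_i(x^{(t)})-\nabla_t$.
- $\xi_i^{(t)}$ is $y_i$ minus its conditional mean given the worker's center and the history before step $t$.
- $z_i^{(t)}$ is the remainder, consisting of projection bias and compression error.

Given that history, the vectors $\xi_i^{(t)}$ are independent and centered. Projection onto a ball is nonexpansive, so in phase $j$,
$$\mathbb E\big[\|\xi_i^{(t)}\|^2\mid\text{history}\big]\le s^2,\qquad\|\xi_i^{(t)}\|\le2\tau_j.\tag{8}$$

We also record some crude bounds. The parameters satisfy $3K\le P$, $L\Delta\le M\rho^2\le K\varepsilon^2$, $1/\kappa_\star\le n$ and $1+\kappa_\star\le n$. Line 6 ensures $\|\nabla_t\|\le\sqrt{2L\Delta}+KP^4\varepsilon/2$. Consequently, on every sample path,
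$$\frac{\varepsilon}{16\sqrt P}\le\zeta_2\le\zeta_1,\qquad\tau_j\le P^2\varepsilon,\qquad\|H_i^{(t)}\|\le\sqrt hG\le P\varepsilon,\qquad\|\nabla_t\|\le\frac{P^5\varepsilon}2.\tag{9}$$

**Lemma 5 (The honest set survives).** *There is an event $\mathcal G$ of probability at least $1-P^{-10}$ on which:*

*(a) $\|z_i^{(t)}\|\le\zeta_j$ for every $i\in\mathcal H$ and every step in phase $j$;*

*(b) $\mathcal H\in\mathcal S^{(t)}$ at every step in phase 1.*

*Proof.* **(a)** By Chebyshev's inequality, each of the $k$ preliminary means is within $2s\sqrt k$ of $\nabla\mathcal L_i(x^{(t)})$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them are, except with probability $e^{-k/8}$. In that case the selected ball has radius at most $4s\sqrt k$ and contains one of these good means. The center is therefore within $6s\sqrt k\le\tau_j/2$ of the gradient.

Given such a center, projection moves a batch mean with error $e$ by at most
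$$(\|e\|-\tau_j/2)_+\le\|e\|^2/(2\tau_j).$$
The bias is thus at most $s^2/(2\tau_j)\le\zeta_j/2$.

Also $\|y_i\|\le P^5\varepsilon$ by (9). Iterating Definition 1 gives $\mathbb E[\|g_i-y_i\|^2\mid\text{all samples so far}]\le e^{-k}\|y_i\|^2$. By Markov's inequality and (9), the compression error exceeds $\zeta_2/2$ with probability at most $1024P^{11}e^{-k}$.

**(b)** Condition on the history before a phase-1 window. Let $H^{(t)},\xi^{(t)},z^{(t)}$ be the $h\times d$ matrices of honest rows. Let $H,\Xi,Z$ be their concatenations over the window. We bound the three parts of $(H+\Xi)(H+\Xi)^\top/h$.

*Heterogeneity.* Assumption 2 gives $\|H^{(t)}\|^2\le hG^2$, so $\|H\|^2/h\le MG^2$.

*Cross term.* We use the matrix Freedman inequality [20, Theorem 1.2]. It states that if symmetric $h\times h$ martingale differences have norm at most $a$, and their conditional second moments sum to a matrix of norm at most $v$, then their sum $U$ satisfies
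$$\Pr(\lambda_{\max}(U)\ge x)\le h\exp\Big(-\frac{x^2/2}{v+ax/3}\Big).$$
Reveal the vectors $\xi_i^{(t)}$ one at a time. The corresponding increment of $U=(H\Xi^\top+\Xi H^\top)/h$ has norm at most $2G\|\xi_i^{(t)}\|/\sqrt h$. We may therefore take $a=4G\tau_1/\sqrt h$ and $v=4MG^2s^2$. Except with probability $he^{-k}$,
$$\lambda_{\max}(U)\le3Gs\sqrt{Mk}+3G\tau_1k/\sqrt h.\tag{10}$$

*Noise.* Fix one step and condition on its history. Put
$$Q=\frac{\xi^{(t)}\xi^{(t)\top}}h,\qquad\lambda=\frac{h}{4(\tau_1^2+hs^2)},\qquad\psi_i=e^{\lambda\|\xi_i\|^2/h}.$$
By (8), $1\le\psi_i\le\min\{e,\,1+2\lambda\|\xi_i\|^2/h\}$. Hence $\prod_i\mathbb E\psi_i\le e^{2\lambda s^2}\le\sqrt e$, and
$$\|\mathbb E\xi_i\psi_i\|=\|\mathbb E\xi_i(\psi_i-1)\|\le\frac{4\tau_1\lambda s^2}h\le\frac{s}{2\sqrt h}.$$
For a unit vector $u\in\mathbb R^h$, expanding the square and using independence gives
$$\mathbb E\Big[\Big\|\sum_iu_i\xi_i\Big\|^2\prod_i\psi_i\Big]\le\sqrt e\Big(es^2+\|u\|_1^2\frac{s^2}{4h}\Big)\le5s^2 .$$
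Since $e^{\lambda Q}\preceq I+\lambda e^{\lambda\operatorname{tr}Q}Q$ and $e^{\lambda\operatorname{tr}Q}=\prod_i\psi_i$, it follows that
$$\mathbb Ee^{\lambda Q}\preceq(1+5\lambda s^2/h)I .$$
Apply the Golden–Thompson inequality $\operatorname{tr}e^{A+A'}\le\operatorname{tr}(e^Ae^{A'})$ at each step of the window. This gives $\mathbb E\operatorname{tr}e^{\lambda\Xi\Xi^\top/h}\le he^{5\lambda Ms^2/h}$. By Markov's inequality, except with probability $he^{-k}$,
$$\|\Xi\|^2/h\le5Ms^2/h+4k(\tau_1^2/h+s^2).\tag{11}$$

*Substituting the parameters.* The definition of $s$, together with $1/(n-2f)\le\kappa_\star$, gives
$$\kappa_\star s^2k^3\le c\eta^2M\rho^2,\qquad\frac{s^2}{n-2f}\le c\rho^2\min\{\eta,\eta^2M\},\qquad\frac{\kappa_\star s^2}h\le c\varepsilon^2 .$$
Therefore
$$\frac{\kappa_\star\tau_1^2k^2}h=\max\Big\{\frac{256\kappa_\star s^2k^2}{\eta^2\rho^2}\cdot\frac{s^2}{n-2f},\ \frac{144\kappa_\star s^2k^3}h\Big\}\le144c\rho^2\min\{\eta M,\eta^2M^2\}.$$
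Combining (10), (11) and $\sqrt{\kappa_\star}G\le\rho$, we get
$$\frac{\kappa_\star}h\|H+\Xi\|^2\le M(\kappa_\star G^2+5c\varepsilon^2)+(39\sqrt c+580c)\eta M\rho^2\le\Big(1+\frac\eta4\Big)M\rho^2 .$$
Part (a) gives $\sqrt{\kappa_\star/h}\,\|Z\|\le\eta\sqrt M\rho/16$. A covariance matrix is dominated by the second moment about any point. So at the last step $t$ of the window,
$$\kappa_\star\|\operatorname{Cov}_{\mathcal H}(X^{[t]})\|\le\frac{\kappa_\star}h\|H+\Xi+Z\|^2\le\Big(1+\frac{3\eta}{16}\Big)^2M\rho^2\le\kappa_\star\Lambda .$$
The covariances at earlier steps of the window are principal submatrices of this one, so they pass the test too.

By a union bound, the total failure probability is at most
$$P\big(e^{-k/8}+1024P^{11}e^{-k}+2e^{-k}\big)\le P^{-10}.\qquad∎$$

### B. Proof of Theorem 1

Define
$$\nu_t=\frac1h\sum_{i\in\mathcal H}\xi_i^{(t)}\ \text{ in phase 1},\qquad \nu_t=\frac1{n-2f}\sum_{i\in\mathcal A\cap\mathcal H}\xi_i^{(t)}\ \text{ in phase 2}.$$
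The phase and the set $\mathcal A$ are determined before step $t$. Hence
$$\mathbb E\langle\nabla_t,\nu_t\rangle=0,\qquad\mathbb E\|\nu_t\|^2\le\frac{s^2}{n-2f}\le c\varepsilon^2,\qquad\|\nu_t\|\le2P^2\varepsilon .$$
Put $e_t=g^{(t)}-\nabla_t-\nu_t$. Steps 1–3 below take place on the event $\mathcal G$.

*Step 1: phase 1.* Suppose this phase lasts $J\le N$ windows. During it,
$$e_t=\big(g^{(t)}-\mu_{\mathcal H}(X^{(t)})\big)+\frac1h\sum_{i\in\mathcal H}z_i^{(t)}.$$
Young's inequality and Lemmas 4 and 5 give
$$\begin{aligned}\sum_{t\le JM}\|e_t\|^2&\le\Big(1+\frac\eta4\Big)\Big(1+\frac\eta2\Big)\big(J(1-\theta)+2\big)M\rho^2+\frac{5JM\zeta_1^2}\eta\\&\le JM\rho^2(1-\theta+\eta)+4M\rho^2 .\end{aligned}$$
Here we used $(1+\eta/4)(1+\eta/2)\le1+7\eta/8$ and $5\zeta_1^2/\eta\le\eta\rho^2/8$.

By the choice of parameters, $(\eta-\theta)\rho^2\le\varepsilon^2$ and $M\rho^2\le K\varepsilon^2$. This is where rigidity matters: the margin $\theta$ pays for the tolerance $\eta$, so $\eta$ need not vanish with $\varepsilon$.

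*Step 2: phase 2.* The set $\mathcal H$ was a candidate when $\mathcal A$ was chosen, so $\mathcal A\subseteq\mathcal H$. The vector $u=\mathbf 1_{\mathcal A}/(n-2f)-\mathbf 1_{\mathcal H}/h$ has squared norm $\kappa_\star/h$. The rows of $H^{(t)}$ sum to zero, so
$$\|e_t\|\le\|H^{(t)\top}u\|+\zeta_2\le\sqrt{\kappa_\star}G+\zeta_2\le\rho .$$
Combining the two phases,
$$\sum_{t\le K}\|e_t\|^2\le K(\rho^2+5\varepsilon^2).\tag{12}$$

*Step 3: no update is skipped.* By (12),
$$\sum_t\|g^{(t)}-\nabla_t\|^2\le12K^2\varepsilon^2+8KP^4\varepsilon^2\le3P^5\varepsilon^2 .$$
Suppose no update before step $t$ was skipped. Lemma 1 with $\nu=0$ gives
$$\mathcal L_{\mathcal H}(x^{(t)})-\inf\mathcal L_{\mathcal H}\le\Delta+\frac{3P^5\varepsilon^2}{4L}.$$
By smoothness, $\|\nabla_t\|^2\le2L\Delta+\frac32P^5\varepsilon^2\le2P^5\varepsilon^2$. Thus $\|g^{(t)}\|\le(\sqrt2+\sqrt3)P^{5/2}\varepsilon\le P^4\varepsilon$, and step $t$ is not skipped either.

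*Step 4: expectation.* On every sample path, define $\tilde e_t$ by
$$x^{(t+1)}=x^{(t)}-(\nabla_t+\tilde e_t+\nu_t)/(2L).$$
On $\mathcal G$ we have $\tilde e_t=e_t$. Off $\mathcal G$, line 6 and (9) give $\|\tilde e_t\|^2\le2P^{10}\varepsilon^2+2\|\nu_t\|^2$. Sum Lemma 1 over $t$, take expectations, and use (12) and Lemma 5:
$$\mathbb E\|\nabla\mathcal L_{\mathcal H}(\hat x)\|^2\le\frac{4L\Delta}K+(\rho^2+5\varepsilon^2)+2\varepsilon^2+3c\varepsilon^2\le\kappa_\star G^2+13\varepsilon^2 .$$

*Step 5: rounds.* Each step takes at most $2B+k+\lceil k/\alpha\rceil=O(\sigma^2/s^2+k/\alpha)$ rounds. Since $\varepsilon^2\le\rho^2\le2L\Delta$, we have $N\le2\rho^2/\varepsilon^2$ and $K\le6L\Delta/\varepsilon^2$. Therefore
$$\frac{K\sigma^2}{s^2}\le\frac1c\Big(\frac{6L\Delta\sigma^2}{(n-2f)\varepsilon^4}+\frac{2k^3\kappa_\star\sigma^2}{\eta^2\varepsilon^2}\Big).$$
Substituting $1/\eta=\min\{1+\kappa_\star G^2/\varepsilon^2,\,100h^2/f\}$ proves (1). ∎

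### C. A variant of polynomial size

The function $\Phi^{(t)}$ depends on $\pi$ only through $(w,W)$, because
$$\mathbb E_{S\sim\pi}\|\mu_S(X)-g\|^2=\operatorname{tr}(X^\top WX)-2\langle g,X^\top w\rangle+\|g\|^2 .$$
Maximize it instead over all $(w,W)$ that satisfy (4) for $X=X^{[u]}$ and every $u\le t$. Set $g^{(t)}=X^{(t)\top}w$, or $g^{(t)}=0$ if the program is infeasible. Omit line 7 and put $\theta=0$.

These feasible sets are nested, compact and convex. They contain the pair associated with every set that passes the covariance tests. The proof of Lemma 2 used only (4), with $V=X^\top(W-ww^\top)X$. Hence Lemma 4 holds with (2) in place of Lemma 3. The rest of the proof is unchanged, with $\eta=\varepsilon^2/\rho^2$.

## Appendix B: Proof of Theorem 2

We combine three known constructions: the two-instance argument of [3], [4], the noisy chain of [22], and shared compression randomness as in [17].

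Let $\operatorname{prog}(x)$ be the last nonzero coordinate of $x$, with $\operatorname{prog}(0)=0$. By [21] and [22, Lemma 2], for each $D\ge1$ there is a $152$-smooth function $F_D:\mathbb R^D\to\mathbb R$ such that:

- $F_D(0)-\inf F_D\le12D$ and $\|\nabla F_D(x)\|_\infty\le23$;
- $\operatorname{prog}(\nabla F_D(x))\le\operatorname{prog}(x)+1$;
- $\|\nabla F_D(x)\|\ge1$ whenever $x_D=0$.

*The instances.* Set
$$b^2=10^{-5}\min\Big\{L\Delta,\ \max\Big\{\frac{L\Delta}{\alpha T},\sqrt{\frac{L\Delta\sigma^2}{nT}}\Big\}\Big\},\qquad D=\Big\lfloor\frac{L\Delta}{3648b^2}\Big\rfloor\ge\frac{L\Delta}{7296b^2}.$$
Let $F(x)=\frac{152b^2}LF_D\big(\frac{Lx}{152b}\big)$. This function is $L$-smooth and has initial gap at most $\Delta/2$.

Partition $[n]$ into $A,B_+,B_-$ of sizes $n-2f,f,f$. On $\mathbb R^D\times\mathbb R$ define
$$\mathcal L_i(x,y)=F(x)+\frac L2y^2-a_iy,\qquad a_i=\begin{cases}0,&i\in A,\\ \pm\frac hf\sqrt{\kappa_\star}\,G,&i\in B_\pm.\end{cases}$$
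The two instances have $\mathcal H=A\cup B_\pm$. In each, the heterogeneity equals $G^2$, and the initial gap is at most $\Delta/2+\kappa_\star G^2/(2L)\le\Delta$.

The oracle multiplies coordinate $\operatorname{prog}(x)+1$ of $\nabla F(x)$, if it exists, by $\chi/q$. Here $\chi$ is a fresh Bernoulli$(q)$ variable and $q=\min\{1,529b^2/\sigma^2\}$. All other coordinates are exact. This oracle is unbiased, and its variance is at most $529b^2(1-q)/q\le\sigma^2$.

In each round, with probability $\alpha$ the compressor is the identity for all workers. Otherwise it returns zero for all of them. This compressor is $\alpha$-contractive.

*The floor.* Each Byzantine worker runs the protocol on its own $\mathcal L_i$. The output $(\hat x,\hat y)$ then has the same law in both instances. Since $\partial_y\mathcal L_{\mathcal H}=Ly\mp\sqrt{\kappa_\star}G$, the error averaged over the two instances is at least
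$$\kappa_\star G^2+b^2\Pr(\hat x_D=0).$$

*The excess.* Let $J$ be the largest $x$-coordinate that is nonzero in a received message. For a zero-respecting method, $J$ grows by at most one per round, and only when the compressor is the identity. Also, $J$ is at most the number of draws with $\chi=1$. At termination, therefore,
$$\mathbb EJ\le\min\{\alpha T,\,nqT\}.$$

If the first entry attains the maximum in the definition of $b$, then $D\ge2\alpha T$. Otherwise,
$$2nqT\le\frac{1058b^2nT}{\sigma^2}\le1058\cdot10^{-10}\,\frac{L\Delta}{b^2}\le D .$$
In both cases Markov's inequality gives $\Pr(\hat x_D=0)\ge1/2$. One of the two instances thus has error at least $\kappa_\star G^2+b^2/2$, which proves the theorem. ∎

## References

[1] C. Liu, Y. Li, Y. Yi, and K. H. Johansson, "Byzantine-robust and communication-efficient distributed learning via compressed momentum filtering," arXiv preprint, Sept. 2024.

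[2] Y. Li, C. Liu, and Y. Yi, "Accelerating Byzantine-robust distributed learning with compressed communication via double momentum and variance reduction," AISTATS, 2026, arXiv:2603.15144.

[3] Y. Allouah, S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot, and J. Stephan, "Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity," AISTATS, 2023.

[4] S. P. Karimireddy, L. He, and M. Jaggi, "Byzantine-robust learning on heterogeneous datasets via bucketing," ICLR, 2022.

[5] Q. Shi, J. Peng, K. Yuan, X. Wang, and Q. Ling, "Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity," arXiv:2503.16337, 2025.

[6] B. Ruan, X. Wang, and Y.-F. Liu, "Byzantine-robust distributed SGD: A unified analysis and tight error bounds," arXiv:2604.10179, 2026.

[7] G. Bareilles, W. Bouaziz, J. Fageot, and E.-M. El-Mhamdi, "Byzantine machine learning: MultiKrum and an optimal notion of robustness," arXiv:2602.03899, 2026.

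[8] Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot, and G. Rizk, "Robust distributed learning: Tight error bounds and breakdown point under data heterogeneity," NeurIPS, 2023.

[9] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, and A. Stewart, "Robust estimators in high dimensions without the computational intractability," FOCS, 2016.

[10] Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot, and J. Stephan, "On the privacy-robustness-utility trilemma in distributed learning," ICML, 2023.

[11] H. Chen, D. N. Sridharan, and D. Steurer, "Outlier-robust mean estimation near the breakdown point via sum-of-squares," arXiv:2411.14305, 2024.

[12] Z. Allen-Zhu, F. Ebrahimian, J. Li, and D. Alistarh, "Byzantine-resilient non-convex stochastic gradient descent," ICLR, 2021.

[13] D. M. Kane, I. Diakonikolas, H. Xiao, and S. Liu, "Online robust mean estimation," arXiv:2310.15932, 2023.

[14] E. Gorbunov, S. Horváth, P. Richtárik, and G. Gidel, "Variance reduction is an antidote to Byzantines," arXiv:2206.00529, 2022.

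[15] A. Rammal, K. Gruntkowska, N. Fedin, E. Gorbunov, and P. Richtárik, "Communication compression for Byzantine robust learning: New efficient algorithms and improved rates," AISTATS, 2024.

[16] Y. Dong, "Projected penalty-gradient tracking for communication-efficient Byzantine-resilient federated learning," arXiv:2611.22929, 2026.

[17] X. Huang, Y. Chen, W. Yin, and K. Yuan, "Lower bounds and nearly optimal algorithms in distributed learning with communication compression," NeurIPS, 2022.

[18] D. Hsu and S. Sabato, "Loss minimization and parameter estimation with heavy tails," J. Mach. Learn. Res., vol. 17, 2016.

[19] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge Univ. Press, 2006.

[20] J. A. Tropp, "Freedman's inequality for matrix martingales," Electron. Commun. Probab., vol. 16, 2011.

[21] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," Math. Program., vol. 184, 2020.

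[22] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," Math. Program., vol. 199, 2023.
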